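\documentclass[leqno]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator*{\esssup}{esssup}
\begin{document}

\title{Mixed Zero-sum Stochastic Differential Games and Quadratic Double
Barrier Reflected BSDEs: the Role of Regularity in the State Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
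\maketitle

\begin{abstract}
We consider zero-sum stochastic differential games whose payoffs solve BSDEs
with two reflecting barriers and a coefficient of quadratic growth in $z$. The
dynamics are Lipschitz, the barriers and the terminal value are bounded and
continuous, and the coefficient satisfies Kobylanski's conditions in $(y,z)$.
Hamad\`ene, Rotenstein and Z\u{a}linescu identified the values of the game with
the unique viscosity solutions of two Isaacs equations, under a bound on the
derivative of the coefficient in the state variable $x$. We show that
continuity in $x$ suffices wherever a single player drives the state, or the
volatility degenerates only isotropically. This covers every such game in
dimension one. Elsewhere we assume a modulus of continuity which is weaker
than their bound. An example in dimension three shows that the comparison
principle can fail if this last assumption is dropped.
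\end{abstract}

\textbf{AMS Classification subjects: }60H10, 49L25, 35K65, 60G40, 91A15.

\section{Introduction}

The holder and the seller of a game option \cite{yk} may both terminate the
contract, so its price is the value of a Dynkin game. Suppose that the two
agents also act on the underlying capital, as the consumer does in a Ramsey
model. We then have a mixed game of control and stopping, with state
\[
dX_s=b(s,X_s,\alpha_s,\beta_s)\,ds+\sigma(s,X_s,\alpha_s,\beta_s)\,dW_s .
\]
For fixed controls, the stopping game is solved by a backward stochastic
differential equation with two reflecting barriers (RBSDE). If the agents are
sensitive to risk, the coefficient $F(t,x,y,z,\alpha,\beta)$ of this equation
grows quadratically in $z$.

Such equations go back to Cvitani\'c and Karatzas \cite{CK}. For strictly
separated barriers they were solved in \cite{HH1} in the Lipschitz case and in
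\cite{HH2} in the quadratic case. The viscosity approach to stochastic games is
due to Fleming and Souganidis \cite{FS}. Buckdahn and Li \cite{BL} extended it
to Lipschitz RBSDE payoffs, and Bayraktar and Yao \cite{BY} allowed unbounded
controls. Hamad\`ene, Rotenstein and Z\u{a}linescu \cite{HRZ} treated quadratic
coefficients. They showed that the lower and upper values are deterministic
and are the unique bounded viscosity solutions of two Isaacs equations with
obstacles. Their argument rests on the conditions of Kobylanski \cite{K}:
\begin{equation}
\partial_yF\le C_\eps+\eps|z|^2\ \ (\forall\eps>0),\quad
|\partial_zF|\le C(1+|z|),\quad|\partial_xF|\le C(1+|z|^2). \label{kob}
\end{equation}
The first two are the usual conditions for uniqueness in a quadratic BSDE. The
third plays no role for the BSDE, and enters only in the comparison principle
for the PDE. Quantitative conditions in $x$ are also made in the works on
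unbounded solutions \cite{DL,BH}. The recent study \cite{LLZ} of quadratic
doubly reflected $G$-BSDEs assumes a modulus of continuity in the path which is
uniform in $z$.

We ask whether the third condition is needed. The answer depends on how the
players act on the state.

\begin{itemize}
\item Continuity of $F$ in $x$ is enough wherever one player drives the state,
while the other acts through $F$, through stopping, and through a drift
$\sigma\theta$ with $\theta$ bounded. The volatility may be controlled and
arbitrarily degenerate.

\item Continuity is also enough wherever $\sigma\sigma^T\ge c|\sigma|^2I$ with
$c>0$. Here both players may control $\sigma$, and $\sigma$ may vanish. This
condition always holds in dimension one.

\item Near the remaining points we use a modulus of continuity which allows,
for example, $|\partial_xF|\le C(1+|z|^3)$. It cannot simply be omitted: in
dimension three the comparison principle fails for a game with finitely many
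actions, with $b$ and $\sigma$ independent of $x$, and with $F$ smooth in $x$
and independent of $y$.
\end{itemize}

The first and the third statements are the main contribution. For uncontrolled
dynamics, the first could be approached through the stability theorem for BSDEs
in \cite{K}, but that theorem gives no uniformity over controls. Instead we bend
the supersolution towards a smooth approximation of itself. This produces a
quadratic term which dominates the oscillation of $F$ in $x$. The approximation
comes from Krylov's method of shaking the coefficients \cite{Kr}. The second
statement adapts the method of Ishii and Lions \cite{IL}, which was applied to
comparison principles by Barles and Ramaswamy \cite{BR} and related to
reflection couplings in \cite{PP}. We claim no novelty for its uniformly
elliptic case. The counterexample moves a defect to finer and finer
oscillations, an idea which goes back to Nash \cite{N}. We also use the change
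of variable of \cite{BM,K}, and the existence proof follows the plan of
\cite{HRZ}.

Section 2 collects what we need about RBSDEs. Section 3 describes the game and
states the results. Section 4 proves uniqueness, then existence, and then gives
the counterexamples. Section 5 applies the results to risk-sensitive payoffs.

\section{Preliminaries. Notations}

We fix $T>0$ and work on the Wiener space, with its $d$-dimensional Brownian
motion $W$ and its augmented filtration. Matrices carry the Frobenius norm.

Let $L\le U$ be bounded continuous adapted processes, and let $\xi$ be a random
variable with $L_T\le\xi\le U_T$. Let $f(t,\omega,y,z)$ be progressively
measurable and continuous in $(y,z)$.

\begin{definition}
A solution of the RBSDE $(f,\xi,L,U)$ is a progressively measurable quadruple
$(Y,Z,K^+,K^-)$ such that $Y$ is continuous, $\int_0^T|Z_s|^2ds<\infty$, the
processes $K^\pm$ are continuous, nondecreasing and null at $0$, and a.s.
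\begin{gather*}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds+\int_t^Td(K^+_s-K^-_s)-\int_t^TZ_sdW_s,\\
L\le Y\le U,\qquad\int_0^T(Y_s-L_s)dK^+_s=\int_0^T(U_s-Y_s)dK^-_s=0 .
\end{gather*}
\end{definition}

\begin{theorem}[{\cite[Theorem 3.2]{HH2}}]\label{HH}
If $L_t<U_t$ for all $t\le T$ and $|f|\le C(1+|z|^2)$, then a solution exists.
\end{theorem}

\begin{proposition}[comparison]\label{cmp}
Let $(Y,Z,K^\pm)$ and $(Y',Z',K'^\pm)$ solve the RBSDEs $(f,\xi,L,U)$ and
$(f',\xi',L',U')$. Suppose that $f\le f'$, $\xi\le\xi'$, $L\le L'$, $U\le U'$,
and that $f'$ is $p$-Lipschitz in $(y,z)$. Then $Y\le Y'$.
\end{proposition}

\begin{proof}
On $\{Y>Y'\}$ we have $Y>L$ and $Y'<U'$, hence $dK^+=dK'^-=0$. Moreover
$f(Y,Z)-f'(Y',Z')\le p|Y-Y'|+p|Z-Z'|$. By It\^o's formula,
$e^{(2p+p^2)t}((Y_t-Y'_t)^+)^2$ is a local submartingale. It is bounded and
vanishes at $T$, so it is zero.
\end{proof}

\section{Main results}

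\subsection{The setting of the problem}

The action sets $A$ and $B$ are compact metric spaces, and we write
$\nu=(\alpha,\beta)$. The coefficients $b(t,x,\nu)\in\R^n$,
$\sigma(t,x,\nu)\in\R^{n\times d}$ and $F(t,x,y,z,\nu)\in\R$, the barriers
$h(t,x)$, $h'(t,x)$ and the terminal value $g(x)$ are subject to the following
hypotheses.

\begin{enumerate}
\item[(H1)] $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in
$(t,\nu)$.

\item[(H2)] $g,h,h'$ are bounded and continuous, $h<h'$, and
$h(T,\cdot)\le g\le h'(T,\cdot)$. The function $F$ is continuous and
$|F|\le C(1+|z|^2)$.

\item[(H3)] With the other arguments fixed,
\[
|F(z)-F(z')|\le C(1+|z|+|z'|)|z-z'| .
\]
For every $\eps>0$ there is $C_\eps$ such that, for $y\ge y'$,
\[
F(y,z)-F(y',z)\le(C_\eps+\eps|z|^2)(y-y').
\]

\item[(H4)] Every point of $[0,T)\times\R^n$ has a neighbourhood on which at
least one of the following holds, for all values of the other arguments.
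\begin{enumerate}
\item[(a)] $\sigma$ does not depend on $\beta$, and for some $C$ and all
$p\in\R^n$,
\[
|\langle b(t,x,\alpha,\beta)-b(t,x,\alpha,\beta'),p\rangle|
\le C|\sigma^T(t,x,\alpha)p|;
\]
or the same is true with the two players exchanged.
\item[(b)] $\sigma\sigma^T\ge2c|\sigma|^2I$ for some $c>0$.
\item[(c)] For some nondecreasing function $\omega$ with $\omega(0+)=0$,
\[
|F(t,x,y,z,\nu)-F(t,x',y,z,\nu)|\le(1+|z|^2)\,\omega\big((1+|z|)|x-x'|\big).
\]
\end{enumerate}
\end{enumerate}

Conditions (a) and (b) do not involve $F$. The alternative which holds may
change from point to point.

Let $\mathcal{A}_t$ and $\mathcal{B}_t$ be the sets of progressively measurable
processes on $[t,T]$ with values in $A$ and $B$. A map
$S_2:\mathcal{A}_t\to\mathcal{B}_t$ is a nonanticipative strategy if, for every
stopping time $\tau$, controls which agree a.e.\ on $[t,\tau]$ have images which
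agree a.e.\ on $[t,\tau]$. These maps form the set $\mathbb{B}_t$. The set
$\mathbb{A}_t$ of strategies $S_1:\mathcal{B}_t\to\mathcal{A}_t$ is defined
symmetrically.

Given $(t,x)$ and two controls, let $X$ be the state process with $X_t=x$.
Theorem \ref{HH} provides a solution on $[t,T]$ of the RBSDE
\begin{equation}
\big(F(\cdot,X,\cdot,\cdot,\alpha,\beta),\ g(X_T),\ h(\cdot,X),\
h'(\cdot,X)\big). \label{rbsde}
\end{equation}
We choose any solution and set $J(t,x;\alpha,\beta)=Y_t$. The lower and upper
value functions are
\begin{align*}
\mathcal{W}(t,x)&=\essinf_{S_2\in\mathbb{B}_t}\esssup_{\alpha\in\mathcal{A}_t}
J(t,x;\alpha,S_2(\alpha)),\\
\mathcal{V}(t,x)&=\esssup_{S_1\in\mathbb{A}_t}\essinf_{\beta\in\mathcal{B}_t}
J(t,x;S_1(\beta),\beta).
\end{align*}
The associated Isaacs equations are
\begin{equation}
\left\{
\begin{array}{l}
\min\big\{u-h,\ \max\{-\partial_tu-H(t,x,u,Du,D^2u),\ u-h'\}\big\}=0,\smallskip\\
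u(T,\cdot)=g,
\end{array}\right. \label{isaacs}
\end{equation}
where
\[
H(t,x,y,p,X)=\val\Big\{\tfrac12\Tr(\sigma\sigma^TX)+\langle b,p\rangle
+F(t,x,y,\sigma^Tp,\nu)\Big\}.
\]
The symbol $\val$ means $\sup_\alpha\inf_\beta$ for the lower Hamiltonian $H^-$,
and $\inf_\beta\sup_\alpha$ for the upper Hamiltonian $H^+$.

\begin{definition}
An upper semicontinuous function $u$ is a viscosity subsolution of
(\ref{isaacs}) if $u(T,\cdot)\le g$ and the following holds. Whenever
$\varphi\in C^{1,2}$ and $u-\varphi$ has a local maximum at a point of
$[0,T)\times\R^n$, the left side of the equation, computed with the derivatives
of $\varphi$, is $\le0$ at that point. Supersolutions are lower semicontinuous,
and are defined with minima and reversed inequalities. A solution is a function
with both properties.
\end{definition}

We shall use the Lipschitz case of the problem.

\begin{theorem}[{\cite[Proposition 3.1 and Theorem 4.1]{BL}}]\label{BLthm}
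Assume (H1) and (H2). Suppose that $g,h,h'$ are uniformly Lipschitz in $x$, and
that $F$ is uniformly Lipschitz in $(x,y,z)$. Then $\mathcal{W}$ and
$\mathcal{V}$ are deterministic, and they are continuous viscosity solutions of
(\ref{isaacs}) with $H=H^-$ and $H=H^+$ respectively.
\end{theorem}

\subsection{Results}

\begin{theorem}[Existence]\label{exist}
Assume (H1)--(H4). The functions $\mathcal{W}$ and $\mathcal{V}$ are
deterministic, bounded and continuous, and they do not depend on the choice of
solutions of (\ref{rbsde}). They are viscosity solutions of (\ref{isaacs}) with
$H=H^-$ and $H=H^+$ respectively.
\end{theorem}

\begin{theorem}[Uniqueness]\label{uniq}
Assume (H1)--(H4), and let $H$ be $H^-$ or $H^+$. Every bounded viscosity
subsolution $u$ of (\ref{isaacs}) lies below every bounded viscosity
supersolution $v$.
\end{theorem}

Under these hypotheses the game therefore has a value if $H^-=H^+$. The next
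result shows that (H4) cannot be removed from Theorem \ref{uniq}.

\begin{theorem}[Failure of comparison]\label{fail}
Let $n=3$, $d=1$ and $T=1$. There are data satisfying (H1)--(H3) and $H^-=H^+$
for which (\ref{isaacs}) has a bounded continuous subsolution $u$ and a bounded
continuous supersolution $v$ with $u(0,0)>v(0,0)$. The sets $A,B$ are finite,
$b$ and $\sigma$ do not depend on $x$, the barriers are constant, $F$ does not
depend on $y$, and $F,g$ are smooth and periodic in $x$.
\end{theorem}

The conditions (\ref{kob}) imply (H3) and (H4)(c). So Theorems \ref{exist} and
\ref{uniq} contain the two theorems of \cite{HRZ}, with one proviso. The
hypothesis printed there bounds $\partial_zF$ only by $C(1+|z|^2)$, whereas the
change of variable taken from \cite{K} requires the bound in (\ref{kob}). The
hypothesis has to be read as (\ref{kob}), because of the following fact.

\begin{proposition}\label{zsharp}
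Let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. For $n=d=2$
and $T=10^{-2}$ there are uncontrolled data satisfying (H1), (H2), the first and
third conditions in (\ref{kob}), and $|\partial_zF|\le C(1+|z|)\ell(|z|)$, for
which the conclusion of Theorem \ref{uniq} is false.
\end{proposition}

\section{Proofs}

\subsection{Uniqueness}

Put $\cD^\nu=\partial_t+\frac12\Tr(\sigma\sigma^TD^2)+\langle b,D\rangle$. For a
continuous function $f(t,x,z,\nu)$ let
\[
\cH_f[\varphi]=\val\{\cD^\nu\varphi+f(t,x,\sigma^TD\varphi,\nu)\}.
\]
We say that $\cH_f[U]\ge0$ holds \emph{around} a point $P$ if, for some
$\gamma>0$, it holds in the viscosity sense at every $P'$ with
$|P'-P|+|U(P')-U(P)|<\gamma$. The same convention applies to $\cH_f[V]\le0$. In
this subsection $U$ is bounded and upper semicontinuous, $V$ is bounded and
lower semicontinuous, and both are defined on open subsets of $\R^{1+n}$.

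The first lemma is a standard consequence of the theorem on sums.

\begin{lemma}\label{dbl}
Suppose that $U(t,x)-V(t,x')-\Psi(t,x,x')$ has a local maximum at a point
$(t,x,x')$ near which $\Psi$ is smooth. Suppose that $\cH_{f_1}[U]\ge0$ around
$(t,x)$ and $\cH_{f_2}[V]\le0$ around $(t,x')$. Let $\Sigma_1,\Sigma_2$ be
continuous matrix functions of the same size with
$\Sigma_i\Sigma_i^T=\sigma\sigma^T$. Then, for some $\nu$,
\begin{align*}
0\le{}&\partial_t\Psi+\langle b(t,x,\nu),D_x\Psi\rangle
+\langle b(t,x',\nu),D_{x'}\Psi\rangle
+\tfrac12\Tr\big(\Sigma\Sigma^TD^2_{(x,x')}\Psi\big)\\
&+f_1\big(t,x,\sigma^T(t,x,\nu)D_x\Psi,\nu\big)
-f_2\big(t,x',-\sigma^T(t,x',\nu)D_{x'}\Psi,\nu\big),
\end{align*}
where $\Sigma$ is obtained by placing $\Sigma_1(t,x,\nu)$ above
$\Sigma_2(t,x',\nu)$.
\end{lemma}

\begin{proof}
Adding a quartic term to $\Psi$, we may assume that the maximum is strict.
Maximize $U(t,x)-V(t',x')-\Psi(t,x,x')-j|t-t'|^2$ on a small compact
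neighbourhood. As $j\to\infty$, the maximum points converge to the given point,
and the values of $U$ and $V$ converge too. Apply \cite[Theorem 3.2]{CIL} in the
variables $(t,x)$ and $(t',x')$, with a small enough parameter. It gives
limiting jets of $U$ and $V$ whose time components differ by $\partial_t\Psi$,
and whose spatial Hessians satisfy
$\operatorname{diag}(X,-X')\le D^2_{(x,x')}\Psi+I/j$. Subtract the two viscosity
inequalities and use $\val\{a_\nu\}-\val\{a'_\nu\}\le\sup_\nu(a_\nu-a'_\nu)$.
Bound the second order terms by multiplying the matrix inequality by
$\Sigma\Sigma^T$ and taking the trace. Since $A\times B$ is compact, the claim
follows as $j\to\infty$.
\end{proof}

The second lemma is a version of Krylov's regularization \cite{Kr}. What
matters is that $C'$ does not depend on $k$.

\begin{lemma}\label{reg}
Suppose that $\cD^\nu V\le C(1+|\sigma^TDV|^2)$ for every $\nu$, in the
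viscosity sense, on a neighbourhood of a closed ball $Q$. Then there are a
constant $C'$ and smooth functions $\phi_k\le V$ on $Q$ such that
\[
\cD^\nu\phi_k\le C'(1+|\sigma^TD\phi_k|^2)\quad\text{for all }k,\nu,
\]
and $\liminf\phi_k(P_k)\ge V(P)$ whenever $P_k\to P$ in $Q$.
\end{lemma}

\begin{proof}
The function $\Theta=-e^{-2CV}$ takes its values in a compact subset of
$(-\infty,0)$, and $\cD^\nu\Theta\le C_1$ for every $\nu$. Let $Q'$ be a
slightly larger closed ball, and put
\[
\Theta_k(t,x)=\min_{(t',x')\in Q'}
\big\{\Theta(t',x')+k|x-x'|^2+m_k|t-t'|^2\big\}.
\]
For $(t,x)$ near $Q$, the two penalty terms at a minimum point $(t',x')$ are
bounded by the oscillation of $\Theta$. By (H1) we can thus choose $m_k\ge k$
and $r_k>0$ so that
\[
|b(P,\nu)-b(t',x',\nu)|+|\sigma(P,\nu)-\sigma(t',x',\nu)|\le C_2k^{-1/2}
\quad\text{if }|P-(t,x)|\le r_k .
\]
For large $k$ the point $(t',x')$ is interior to $Q'$.

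Let a smooth $\varphi$ touch $\Theta_k$ from below at $(t,x)$. Then
\[
\varphi(t,x)-\Theta(t',x')-k|x-x'|^2-m_k|t-t'|^2
\]
has a local maximum, and $D\varphi=2k(x-x')$. By \cite[Theorem 3.2]{CIL},
$\Theta$ has at $(t',x')$ a limiting subjet $(\partial_t\varphi,D\varphi,X')$
such that
\[
\langle D^2\varphi\,a,a\rangle-\langle X'a',a'\rangle\le6k|a-a'|^2
\quad\text{for all }a,a'\in\R^n .
\]
Let $\cD^\nu_P$ be the operator $\cD^\nu$ with coefficients frozen at $P$. If
$|P-(t,x)|\le r_k$, we obtain
\[
\cD^\nu_P\varphi(t,x)\le C_1+3C_2^2+2C_2k^{1/2}|x-x'|\le C_3 ,
\]
with $C_3$ independent of $k$.

Hence, for $P\in Q$, the inequality $\cD^\nu_P\Theta_k\le C_3$ holds in the
viscosity sense on the ball of radius $r_k$ about $P$. Since $\Theta_k$ is
semiconcave, it holds almost everywhere and in the sense of distributions. Let
$\tilde\Theta_k$ be a mollification of $\Theta_k$ at a scale smaller than $r_k$,
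with $|\tilde\Theta_k-\Theta_k|\le1/k$ on $Q$. Convolution commutes with
$\cD^\nu_P$, so $\cD^\nu\tilde\Theta_k(P)\le C_3$. The functions
$\phi_k=-(2C)^{-1}\ln(1/k-\tilde\Theta_k)$ satisfy the required inequality and
lie below $V$. The statement on the lower limit follows from the lower
semicontinuity of $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniq}]
\emph{Step 1: normalization.} At a point where $u$ is touched from above by a
test function, the equation gives $u\le h'$. Maximizing $u-j|\cdot-P|^2$ and
letting $j\to\infty$, we get $u\le h'$ at every point $P$. Likewise $v\ge h$.
The functions $\max(u,h)$ and $\min(v,h')$ are again a subsolution and a
supersolution. We may therefore assume that $h\le u,v\le h'$.

For $t<0$ we give the data their values at $t=0$, and we set $u=h$ and $v=h'$.
This preserves the hypotheses and the viscosity inequalities, and makes $t=0$
an interior time. We suppose that $u>v$ somewhere, and look for a
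contradiction.\medskip

\emph{Step 2: reduction to a strict contact.} Fix $M>\sup(|h|+|h'|)$. For
$|y|\le M$ let
\[
\rho(y)=1-\tfrac12e^{8C(y-M)}\in[\tfrac12,1],\qquad
\bar y=\int_0^y\frac{dr}{\rho(r)} .
\]
Where $u>h$, respectively $v<h'$, the functions $\bar u$ and $\bar v$ are a
subsolution and a supersolution of the equation without obstacles, with the
coefficient
\[
G(t,x,\bar y,z,\nu)=\frac{F(t,x,y,\rho(y)z,\nu)}{\rho(y)}+\tfrac12\rho'(y)|z|^2.
\]
We have $\rho''=-8C|\rho'|$. By (H2) and (H3), the upper right Dini derivative
of this expression in $y$ is at most
\begin{multline*}
\frac{C|\rho'|}{\rho^2}(1+\rho^2|z|^2)
+\frac{C_\eps+\eps\rho^2|z|^2+C(1+2\rho|z|)|\rho'||z|}{\rho}-4C|\rho'||z|^2\\
\le C'_\eps(1+|z|)+(\eps-C|\rho'|)|z|^2 .
\end{multline*}
Take $\eps<C\min|\rho'|$. We obtain $\Lambda,\delta>0$ such that
\begin{equation}
G(\bar y_1,z)-G(\bar y_2,z)\le\big(\Lambda-\delta(1+|z|^2)\big)
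(\bar y_1-\bar y_2)\quad\text{for }\bar y_1\ge\bar y_2 . \label{mono}
\end{equation}

There is $m_0>0$ such that, for all small $\eta>0$,
\[
m:=\max\big\{e^{\Lambda(t-T)}(\bar u-\bar v)-\eta\ln(1+|x|^2)\big\}\ge m_0 .
\]
The maximum is attained at a point $P\in[0,T)\times\R^n$, where
$h\le v<u\le h'$. So the obstacles play no role around $P$. Set
\begin{gather*}
\Psi=e^{\Lambda(T-t)}\big(m+\eta\ln(1+|x|^2)\big),\quad
U=\bar u-\Psi-|(t,x)-P|^4,\quad V=\bar v,\\
y_*=V(P)+\tfrac12\Psi(P),\qquad
f(t,x,z,\nu)=G(t,x,y_*,z,\nu)-\tfrac12\Lambda\Psi(P).
\end{gather*}
Then $U(P)=V(P)$, and $U<V$ at all other points. By (H1), both
$|\cD^\nu\Psi+\Lambda\Psi|$ and $|\sigma^TD\Psi|$ are $O(\eta)$, uniformly in
$x$ and $\nu$. Around $P$, the differences $\bar u-y_*$ and $y_*-\bar v$ are as
close as we wish to $\Psi(P)/2\ge m_0/2$. Apply (\ref{mono}) to these two
differences, use the Lipschitz bound in $z$, and fix $\eta$ small. With
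$\eps_0=\delta m_0/4$ we find
\begin{equation}
\cH_{f-\eps_0(1+|z|^2)}[U]\ge0,\qquad\cH_{f+\eps_0(1+|z|^2)}[V]\le0
\qquad\text{around }P. \label{strict}
\end{equation}
After enlarging $C$, we have
\begin{equation}
|f|\le C(1+|z|^2),\qquad|f(z)-f(z')|\le C(1+|z|+|z'|)|z-z'|. \label{fb}
\end{equation}
From now on we work on a small closed ball $Q$ centred at $P$, inside the
neighbourhood given by (H4).\medskip

\emph{Step 3: quadratic penalization, and case (c).} We argue in a slightly more
general situation, which will be needed in Step 5. Suppose that $U-\tilde V$ has
a maximum over $Q$ at an interior point $\tilde P$. Suppose also that, around
$\tilde P$, the first inequality in (\ref{strict}) holds and
$\cH_{f+R}[\tilde V]\le0$, where $R\ge0$ is continuous. Let $(t_j,x_j,x'_j)$
maximize
\[
U(t,x)-\tilde V(t,x')-j|x-x'|^2-|(t,x)-\tilde P|^4 .
\]
As usual, $(t_j,x_j)$ and $(t_j,x'_j)$ tend to $\tilde P$, the values of $U$ and
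$\tilde V$ tend to their values at $\tilde P$, and $j|x_j-x'_j|^2\to0$.

Apply Lemma \ref{dbl} with $\Sigma_1=\Sigma_2=\sigma$. Call $\nu_j$ the action
which it provides, and $z_j,z'_j$ the two gradient arguments. By (H1),
\begin{equation}
|z_j-z'_j|\to0,\qquad|z_j|=O(1+j|x_j-x'_j|). \label{zj}
\end{equation}
The terms which do not contain $f_1$ or $f_2$ tend to zero. Using (\ref{fb}), we
get for large $j$
\begin{equation}
f(t_j,x_j,z_j,\nu_j)-f(t_j,x'_j,z_j,\nu_j)
\ge\tfrac{\eps_0}2(1+|z_j|^2)+R(t_j,x'_j,z'_j,\nu_j). \label{key}
\end{equation}
We shall use two facts about an inequality of this form:
\begin{enumerate}
\item[(i)] it forces $|z_j|\to\infty$, because $f$ is continuous;
\item[(ii)] it is impossible if the last term is at least $(3C-o(1))|z_j|^2$,
because of (i) and (\ref{fb}).
\end{enumerate}

In case (c), take $\tilde V=V$, $\tilde P=P$ and $R=0$. By (\ref{zj}),
$(1+|z_j|)|x_j-x'_j|\to0$. The left side of (\ref{key}) is then
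$o(1+|z_j|^2)$, a contradiction.\medskip

\emph{Step 4: case (b).} Let $N=6C/c$ and $\psi_i(r)=N^{-1}\ln(1+ir)$, so that
$\psi_i''=-N(\psi_i')^2$. The maximum of
\[
U(t,x)-V(t,x')-\psi_i(|x-x'|),\qquad(t,x),(t,x')\in Q,
\]
is nonnegative. Suppose that it is zero for some $i$. Then
$U(t,x)-V(t,x')\le i|x-x'|/N$. The maximum points of Step 3, with $\tilde V=V$,
therefore satisfy $j|x_j-x'_j|\le i/N$. By (\ref{zj}) the sequence $z_j$ is
bounded, which contradicts (i).

So the maximum is positive for all $i$, and is attained at points
$(t_i,x_i,x'_i)$ with $r_i=|x_i-x'_i|>0$. Clearly $r_i\to0$. Since the contact
at $P$ is strict, semicontinuity shows that both points tend to $P$, that the
values of $U$ and $V$ tend to $U(P)$, and that $\psi_i(r_i)\to0$. Consequently
$r_i\psi_i'(r_i)\to0$.

Let $\tilde\sigma=(\sigma\sigma^T-c|\sigma|^2I)^{1/2}$. Its eigenvalues are at
least $\sqrt c\,|\sigma|$. The identity
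$S^2-S'^2=S(S-S')+(S-S')S'$ then shows that $\tilde\sigma$ is Lipschitz in $x$,
uniformly in $(t,\nu)$. With $e=(x_i-x'_i)/r_i$, apply Lemma \ref{dbl} to
\[
\Sigma_1=\big(\sqrt c\,|\sigma|I,\ \tilde\sigma\big),\qquad
\Sigma_2=\big(\sqrt c\,|\sigma|(I-2ee^T),\ \tilde\sigma\big).
\]
The Hessian of $\psi_i(|\cdot|)$ is $\psi_i''ee^T+r_i^{-1}\psi_i'(I-ee^T)$. So
the drift and trace terms add up to at most
\[
-\tfrac{cN}2|\sigma(t_i,x_i,\nu_i)|^2(\psi_i')^2+O(r_i\psi_i')
\le-3C|z_i|^2+o(1),
\]
where $z_i=\psi_i'\,\sigma^T(t_i,x_i,\nu_i)e$. Also
$|z_i-z'_i|=O(r_i\psi_i')\to0$. We obtain (\ref{key}) with last term
$3C|z_i|^2$, which contradicts (ii).\medskip

\emph{Step 5: case (a).} The substitution $(U,V,f(z))\mapsto(-V,-U,-f(-z))$
exchanges the roles of the players. So we may assume that $\sigma$ does not
depend on $\beta$.

Let a test function touch $V$ from below around $P$. By (\ref{strict}), for each
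$\alpha$ there is $\beta$ such that the expression under $\val$ is nonpositive.
Changing $\beta$ changes $\cD^\nu\varphi$ by at most a constant times
$|\sigma^TD\varphi|$. Hence
\[
\cD^\nu V\le C_1(1+|\sigma^TDV|^2)\quad\text{around $P$, for \emph{every} }\nu .
\]
For small $\gamma>0$, the function $\min(V,V(P)+\gamma)$ satisfies these
inequalities on a full neighbourhood of $P$. We replace $V$ by this function and
shrink $Q$. Both (\ref{strict}) and the strict contact are preserved.

Let $\phi_k$ be given by Lemma \ref{reg}, and define
\[
V_k=\phi_k+\chi(V-\phi_k),\qquad\chi(r)=\frac{1-e^{-12Cr}}{12C}.
\]
Then $\phi_k\le V_k\le V$. Let $P_k$ maximize $U-V_k$ over $Q$. The maximum is
nonnegative, so
\[
0\le\chi\big((V-\phi_k)(P_k)\big)\le(U-\phi_k)(P_k).
\]
The upper limit of the right side is $\le0$, because $U\le V$ and $U$ is upper
semicontinuous. Thus $(V-\phi_k)(P_k)\to0$ and $(U-V)(P_k)\to0$. It follows that
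$P_k\to P$ and that $U(P_k)$ and $V(P_k)$ tend to $U(P)$. In particular,
(\ref{strict}) holds around $P_k$ for large $k$.

Let $\varphi$ touch $V_k$ from below at a point around $P_k$. Then
$\tilde\varphi=\phi_k+\chi^{-1}(\varphi-\phi_k)$ touches $V$ from below there.
At this point put
\[
z=\sigma^TD\varphi,\quad\tilde z=\sigma^TD\tilde\varphi,\quad
\zeta=\sigma^TD\phi_k,\quad\lambda=\chi'(V-\phi_k)\in(0,1].
\]
The chain rule gives $z=\lambda\tilde z+(1-\lambda)\zeta$ and
\[
\cD^\nu\varphi=\lambda\cD^\nu\tilde\varphi+(1-\lambda)\cD^\nu\phi_k
-6C\lambda|\tilde z-\zeta|^2 .
\]
By Lemma \ref{reg} and (\ref{fb}),
\[
(1-\lambda)\cD^\nu\phi_k+f(z)-\lambda f(\tilde z)
\le C_2(1-\lambda)\big(1+|\tilde z|^2+|\tilde z-\zeta|^2\big),
\]
where $C_2$ does not depend on $k$ or $\nu$. Since $\lambda\to1$ at $P_k$, we can
fix $k$ so large that, around $P_k$,
\[
C_2(1-\lambda)\le\min(\lambda\eps_0,\ 6C\lambda-3C).
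\]
As $|z-\zeta|\le|\tilde z-\zeta|$, we conclude that for every $\nu$
\[
\cD^\nu\varphi+f(z)+3C|z-\zeta|^2
\le\lambda\big[\cD^\nu\tilde\varphi+f(\tilde z)+\eps_0(1+|\tilde z|^2)\big].
\]
The factor $\lambda$ does not depend on $\nu$. So $\cH_{f+R}[V_k]\le0$ around
$P_k$, with $R=3C|z-\sigma^TD\phi_k|^2$. Apply Step 3 to $\tilde V=V_k$ and
$\tilde P=P_k$. The index $k$ is now fixed, so $\sigma^TD\phi_k$ is bounded, and
(\ref{key}) contradicts (ii).
\end{proof}

\subsection{Existence}

\begin{proof}[Proof of Theorem \ref{exist}]
We treat $\mathcal{W}$; the proof for $\mathcal{V}$ is the same. Let $N=2C$ and
$M=\sup(|h|+|h'|)$, and let $\hat y$ be the projection of $y$ on
$[e^{-NM},e^{NM}]$. If $Y$ solves (\ref{rbsde}), It\^o's formula shows that
$e^{NY}$ solves the RBSDE with data $e^{Ng},e^{Nh},e^{Nh'}$ and coefficient
\[
f(t,x,y,z,\nu)=N\hat y\,F\Big(t,x,\frac{\ln\hat y}N,\frac z{N\hat y},\nu\Big)
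-\frac{|z|^2}{2\hat y}.
\]
This function is continuous, has quadratic growth, and is bounded above by
$NCe^{NM}$. For $p\ge1$ put
\[
f^p(t,x,y,z,\nu)=\sup_{x',y',z'}\big\{f(t,x',y',z',\nu)
-p|(x,y,z)-(x',y',z')|\big\}.
\]
Regularize $e^{Ng},e^{Nh},e^{Nh'}$ in $x$ in the same way, and add $1/p$ to the
upper barrier. These data satisfy the hypotheses of Theorem \ref{BLthm}. As
$p\to\infty$ they decrease to the unregularized data, locally uniformly by
Dini's theorem.

Let $w^p$ be the lower value for the regularized data. Proposition \ref{cmp},
applied to each pair of controls, shows that $w^p$ is nonincreasing in $p$ and
that $e^{N\mathcal{W}(t,x)}\le w^p(t,x)$ a.s. The limit $w$ of the $w^p$ is upper
semicontinuous, lies between $e^{Nh}$ and $e^{Nh'}$, and equals $e^{Ng}$ at time
$T$. By stability \cite[Section 6]{CIL}, it is a subsolution of the Isaacs
equation with coefficient $f$. Hence $u=N^{-1}\ln w$ is a bounded subsolution of
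(\ref{isaacs}), and $\mathcal{W}(t,x)\le u(t,x)$ a.s.

For a lower bound we use $-e^{-NY}$. Its coefficient is bounded below, so we can
regularize by infima, and we subtract $1/p$ from the lower barrier. This yields
a bounded supersolution $v$ with $v(t,x)\le\mathcal{W}(t,x)$ a.s. By Theorem
\ref{uniq}, $u\le v$. Thus $\mathcal{W}=u=v$. Neither $u$ nor $v$ depends on the
choice of solutions of (\ref{rbsde}).
\end{proof}

\subsection{Failure of comparison without (H4)}

We reverse time by setting $s=1-t$. The construction is first carried out in
auxiliary variables $\xi_0,\xi_1,\dots$ in $\T=\R/2\pi\mathbb{Z}$. At the end
these become large multiples of the three coordinates of $x$. We write
$\partial_j=\partial/\partial\xi_j$, and we give the gradient component $p_{-1}$
the conventional value $1$. The symbol $\osc$ denotes the oscillation in $s$,
maximized over the other variables.

\begin{definition}
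A \emph{block of order $k$} consists of a compact interval $J$, a continuous
function $U$ on $J\times\T^{k+1}$, a smooth function $V$ on $\T^{k+1}$, a
function $\ell(p)=p_k-\lambda|p_{k-1}|$ with $\lambda>0$, and a compact subset
$S$ of $G=\{\ell(DV)>0\}$, such that:
\begin{enumerate}
\item[(B1)] on $\bar G$ we have $\partial_kV>0$ and
$\partial_k^2V<(\partial_kV)^2$;
\item[(B2)] $U$ does not depend on $s$ outside $S$, it is smooth near
$J\times S$, and on $J\times S$ we have $\ell(DU)>0$ and
$\partial_k^2U>-(\partial_kU)^2$.
\end{enumerate}
\end{definition}

In a block, $U$ may rise while $V$ stays at rest. The next lemma perturbs $U$
and $V$ slightly, so that an Isaacs operator accounts for this rise outside new
blocks of the next order. The operator is
\begin{equation}
\begin{split}
\cK=\max\Big\{0,\ &c\,(|p_{k+1}|-\delta|p_k|),\\
&\min\big[c\,\ell(p),\ c\,(\delta p_k-p_{k+1}),\
\tfrac12\varsigma^2X_{kk}+a\,(\varsigma^2p_k^2-k)^+\big]\Big\}.
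\end{split}\label{K}
\end{equation}

\begin{lemma}\label{refine}
Given a block of order $k$ and $\eta>0$, there are continuous functions
$\tilde U,\tilde V$ on $J\times\T^{k+2}$, equal to $U,V$ at both ends of $J$,
with
\[
|\tilde V-V|\le\eta,\qquad|\tilde U-U|\le\eta+\osc U .
\]
Moreover $J$ splits into finitely many intervals of three kinds.
\begin{enumerate}
\item On two \emph{transitions}, $\tilde U$ and $\tilde V$ are affine in $s$ and
have oscillation at most $\eta$.

\item On the \emph{new blocks}, $\tilde U$ and $\tilde V$ define blocks of order
$k+1$, with $\osc\tilde U\le\eta$.

\item On the \emph{active intervals}, $\tilde V$ is smooth and independent of
$s$. The function $\tilde U$ is independent of $s$ outside a compact set
$S_1\times\T$. Near this set it is locally the maximum of at most two smooth
functions. There are $\delta>0$ and smooth functions $c(s)\ge0$, $\varsigma(s)$
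and $a(s,\xi)\in[-1,1]$, vanishing near the ends of the interval, such that
$\cK[\tilde V]=0$ everywhere and $\partial_s\tilde U\le\cK[\tilde U]$ on
$S_1\times\T$. The last inequality holds for each smooth function which attains
the maximum.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $\xi=(\xi_0,\dots,\xi_k)$, and represent $\xi_{k+1}$ by
$r\in[-\pi,\pi]$.

\emph{A shear.} Choose an open set $O\supset S$ with $\bar O\subset G$, such
that the smoothness and the inequalities in (B2) hold on $J\times\bar O$. Let
$S_1\subset O$ be a compact neighbourhood of $S$. Let
$\zeta\in C_c^\infty(O)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ near $S_1$, and
let $\Phi$ be the flow of the vector field $\zeta\partial_k$. Fix
$\psi\in C^\infty(\T)$ with $|\psi'|\le1$ and $\psi(r)=r$ for $|r|\le3/2$. For a
function $w$ of $\xi$, put $w^\circ(\xi,r)=w(\Phi_{\delta\psi(r)}\xi)$. If $w$ is
smooth on $O$, then
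\begin{equation}
\partial_{k+1}w^\circ=\delta\zeta\psi'\,\partial_kw^\circ . \label{shear}
\end{equation}
On the compact set $E=\{\zeta\psi'=1\}$ both $\zeta$ and $\psi'$ are maximal, so
their derivatives vanish. Hence
\begin{equation}
\partial_{k+1}w^\circ=\delta\,\partial_kw^\circ,\qquad
\partial^2_{k+1}w^\circ=\delta^2\,\partial^2_kw^\circ\qquad\text{on }E.
\label{onE}
\end{equation}
Let $\Lambda>\max_{J\times\bar O}\partial_kU$ and
$\hat U=U^\circ-\delta\Lambda r^4$. This function has a convex corner at
$r=\pm\pi$. Fix $\delta$ so small that:
\begin{itemize}
\item $|\hat U-U|\le\eta$ and $|V^\circ-V|\le\eta$;
\item $V^\circ$ satisfies the inequalities of (B1) for $\xi\in\bar G$;
\item $U^\circ$ satisfies the inequalities of (B2), and
$\partial_kU^\circ\le\Lambda$, for $\xi\in\bar O$;
\item $U^\circ$ does not depend on $s$ for $\xi\notin S_1$.
\end{itemize}
For $\xi\in S_1$ consider the ratio
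\[
q=\frac{\partial_{k+1}\hat U}{\delta\,\partial_k\hat U}
=\psi'(r)-\frac{4\Lambda r^3}{\partial_kU^\circ}.
\]
We have
\begin{equation}
|q|>1\ \text{ for }r\in[-\pi,0)\cup[1,\pi],\qquad q<1\ \text{ for }r\in(0,1].
\label{q}
\end{equation}

\emph{The data of the new blocks.} For $0<\kappa<1$ put
$\tilde\ell(p)=p_{k+1}-(1-\kappa)\delta|p_k|$. By (\ref{shear}),
\[
\tilde G:=\{\tilde\ell(DV^\circ)>0\}=\{\zeta\psi'>1-\kappa\}.
\]
The closure of this set shrinks to $E$ as $\kappa\to0$. By (\ref{onE}), we can
fix $\kappa$ so that $V^\circ$ satisfies (B1) at order $k+1$. Again by
(\ref{onE}), $\hat U$ satisfies the inequalities of (B2) at order $k+1$ on
$S_1\times\{0\}$. It therefore satisfies them on
$\tilde S=S_1\times[-\tau,\tau]$ for some $\tau\in(0,1)$. Note that
$\tilde S\subset E\subset\tilde G$.

\emph{A change of time.} Reserve the first and last thirds of $J$ for the
transitions, and split the middle third into $2N$ intervals. Take smooth
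nondecreasing maps $s_1,s_2$ from the middle third onto $J$, as follows. On each
odd interval $s_1$ increases by $|J|/N$ and $s_2$ is constant. On each even
interval $s_2$ increases by $|J|/N$ and $s_1$ is constant. Both maps are constant
near the subdivision points. Let $\theta(r)\in[0,1]$ be smooth, equal to $1$ for
$|r|\le\tau/2$ and to $0$ for $|r|\ge\tau$. On the middle third define
\[
\tilde V=V^\circ,\qquad
\tilde U(s,\xi,r)=\hat U\big(\theta(r)s_1(s)+(1-\theta(r))s_2(s),\xi,r\big).
\]
On the transitions, interpolate linearly in $s$ to $U$ and $V$.

Since $0\le s_1-s_2\le|J|/N$, the function $\tilde U(s,\cdot)$ differs from
$\hat U(s_2(s),\cdot)$ by $O(1/N)$ in $C^2(S_1\times[-\pi,\pi])$. So for large
$N$ it inherits the inequalities of order $k+1$ on $\tilde S$, those of order
$k$ on $S_1\times\T$, and (\ref{q}) for $|r|\ge\tau/2$. On an odd interval
$\tilde U$ moves only inside $\tilde S$, and by $O(1/N)$. The odd intervals are
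thus new blocks.

\emph{The active intervals.} On an even interval, $\partial_s\tilde U$ vanishes
unless $\xi\in S_1$, $|r|\ge\tau/2$ and $s_2'(s)\ne0$. Let $a_0(\xi,r)\in[-1,1]$
be smooth, equal to $1$ on $S_1\times[-1,1]$ and to $-1$ outside $E$. Choose
$c,\varsigma,a$ vanishing near the ends of the interval, with $c=c_0$ on the
support of $s_2'$, and with $\varsigma=\varsigma_0$ and $a=a_0$ on the support
of $c$. The constants $c_0,\varsigma_0$ will be large. We always have $\cK\ge0$,
and $\cK=0$ where $c=0$.

Consider $\tilde V$ at a time when $c>0$. The second entry of (\ref{K}) is
nonpositive by (\ref{shear}). In the minimum, the first term is nonpositive if
$\xi\notin G$, since there $DV^\circ=DV$. The second term vanishes on $E$. At the
remaining points $a=-1$, and by (B1) the third term is at most
$k-\frac12\varsigma_0^2(\partial_kV^\circ)^2$. This is negative for large
$\varsigma_0$. Hence $\cK[\tilde V]=0$.

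Consider $\tilde U$ at a point where it moves. If
$r\in[-\pi,-\tau/2]\cup[1,\pi]$, then by (\ref{q}) and compactness the second
entry of (\ref{K}) is at least a positive constant times $c_0$. If
$r\in[\tau/2,1]$, the same is true of the first two terms in the minimum. There
$a=1$, so the third term is at least
$\frac12\varsigma_0^2(\partial_k\tilde U)^2-k$. Large $c_0$ and $\varsigma_0$
give $\cK[\tilde U]\ge\sup|\partial_s\tilde U|$ at all these points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
\emph{Iteration.} Start with $J=[0,1]$, $\ell(p)=p_0-3$ and
\[
V_0=6\sin\xi_0,\qquad U_0=V_0+s\,\vartheta(\xi_0).
\]
Here $\vartheta$ is smooth, small in $C^2$, supported in $\{\cos\xi_0>1/2\}$, and
$\mu:=\vartheta(0)>0$. This is a block of order $0$. Obtain $(U_{k+1},V_{k+1})$
from $(U_k,V_k)$ by applying Lemma \ref{refine} to each of the $n_k$ blocks of
order $k$, with $\eta=\eta_k=2^{-k-5}\mu/n_k$. We say that the resulting
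transitions and active intervals have order $k$. For $k\ge1$,
\begin{equation}
|U_{k+1}-U_k|\le\eta_k+\eta_{k-1},\qquad|V_{k+1}-V_k|\le\eta_k . \label{cauchy}
\end{equation}
All these objects are now fixed.

\emph{Passage to $\R^3$.} Write $x=(x_0,x_1,x_2)$, and let $[j]$ be the residue
of $j$ modulo $3$. For integers $1=m_0<m_1<\cdots$ to be chosen, put
\[
\xi_j(x)=m_jx_{[j]},\qquad u_k(s,x)=U_k(s,\xi(x)),\qquad v_k(s,x)=V_k(s,\xi(x)).
\]
On an active interval of order $k$, define $H(s,x,p,X)$ by (\ref{K}), with
$\xi=\xi(x)$, with $p_{[j]}/m_j$ in place of $p_j$ for $j\ge0$, and with
$X_{[k][k]}/m_k^2$ in place of $X_{kk}$. At all other times let $H=0$.

On an active interval of order $k$ the functions depend only on
$\xi_0,\dots,\xi_{k+1}$. Each of the indices $j=k-1,k,k+1$ used in (\ref{K}) is
the largest one in its residue class. So on these functions
\[
\frac1{m_j}\frac{\partial}{\partial x_{[j]}}
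=\partial_j+\sum_{i<j,\ [i]=[j]}\frac{m_i}{m_j}\,\partial_i ,
\]
and the sum is negligible when $m_j/m_{j-1}$ is large. The operator $\cK$ is
locally Lipschitz in $(p,X)$. We can therefore arrange that, on the active
intervals of order $k$,
\begin{equation}
\partial_su_{k+1}\le H[u_{k+1}]+\mu/8,\qquad
\partial_sv_{k+1}\ge H[v_{k+1}]-\mu/8 \label{act}
\end{equation}
in the viscosity sense. Indeed, at a corner a test function touches one of the
smooth pieces. Where $u_{k+1}$ does not depend on $s$, it suffices that
$H\ge0$.

In a block of order $k\ge1$ we have $\partial_kU_k>0$ on the compact set where
$U_k$ moves. So we can also arrange that, on these blocks,
\begin{equation}
\partial_su_k\le|Du_k|/k,\qquad\partial_sv_k=0. \label{blk}
\end{equation}

\emph{The game.} Expanding the absolute values, we write $H$ as a maximum of
four minima of four terms each. Thus $H=H^-$, where $A$ and $B$ have four
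elements. All terms are drift terms with coefficients independent of $x$, with
two exceptions. The constant in $\ell$ at order $0$ is put into $F$. The last
term of (\ref{K}) corresponds to
\[
\sigma=m_k^{-1}\varsigma(s)\,e_{[k]},\qquad F=a(s,\xi(x))\,(z^2-k)^+ ,
\]
where $e_0,e_1,e_2$ is the standard basis. We require in addition that
$|b|+|\sigma|\le1/k$ on the active intervals of order $k\ge2$. Each $m_j$ is
subject to finitely many lower bounds in terms of $m_0,\dots,m_{j-1}$, so the
sequence can be chosen inductively.

The functions $b$ and $\sigma$ are uniformly convergent sums of continuous
functions with disjoint supports, so they are continuous. On a bounded set of
values of $z$, only finitely many active intervals contribute to $F$. So $F$ is
continuous, and smooth in $x$. It has quadratic growth and satisfies (H3).
Finally, replace $B$ by the finite set of maps from $A$ to $B$. This leaves
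$H^-$ unchanged and makes $H^+=H^-$.

\emph{The limit.} Put
\[
E_k(s)=\frac{\mu s}8+\sum_{j<k}\ \sum_I\eta_j\frac{|I\cap[0,s]|}{|I|},
\]
where $I$ runs over the transitions of order $j$. Then
$E_k(1)\le\mu/8+2\sum n_j\eta_j\le\mu/4$. Let $H_k$ equal $H$ on the active
intervals of order less than $k$, and $0$ elsewhere. By (\ref{act}) and
(\ref{blk}),
\[
\partial_s(u_k-E_k)\le H_k[u_k]+|Du_k|/k,\qquad
\partial_s(v_k+E_k)\ge H_k[v_k]
\]
in the viscosity sense, except at finitely many times. For continuous functions,
a parabolic viscosity inequality on an open time interval extends to its right
endpoint. So both inequalities hold on $(0,1]$.

By (\ref{cauchy}), $u_k-E_k$ and $v_k+E_k$ converge uniformly to bounded
continuous functions $u$ and $v$. Also $H_k\to H$ locally uniformly. By
stability, $u$ is a subsolution and $v$ a supersolution of $\partial_sw=H[w]$.
Both equal $g(x)=6\sin x_0$ at $s=0$, whereas at $s=1$ and $x=0$ we have
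$u-v\ge\mu/2$. It remains to take constant barriers with $h<u,v<h'$ and to return
to the variable $t$.
\end{proof}

\subsection{The bound on $\partial_zF$}

\begin{proof}[Proof of Proposition \ref{zsharp}]
Decreasing $\ell$, we may assume that it is smooth, with $\ell(0)=1$ and
$0\le(1+r)\ell'\le\ell/2$. Then $\ell(r)\le\sqrt{1+r}$ and
$\ell(2r)\le\sqrt2\,\ell(r)$. Write $x=(\xi,r)$ and $s=T-t$. Take $b=0$,
$\sigma=rI$ and
\begin{gather*}
g=\max(-1,\min(1,\xi)),\\
h=g-\min(1,(1-\xi)^+),\qquad h'=g+\min(1,(1+\xi)^+).
\end{gather*}
Let $\zeta\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$, and let
$\chi(q)=q\zeta(q)$. Set $F=0$ for $r\le1$. For $r>1$ put $N=4\ell(r)$,
$q=z_1/r-1$ and
\[
F=r^2(1-\zeta(r))\,\zeta(\xi)\,\zeta(4q)
\Big[-\xi\,\chi(Nq)+\frac4N\,\chi(y-\xi)\Big].
\]
On the support of $F$ we have $r\le2|z|$. Differentiation gives
$|F|+|\partial_xF|\le Cr^2$, $|\partial_zF|\le CrN$ and
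$|\partial_yF|\le Cr^2/N$. Since $N\to\infty$ with $r$, all the stated conditions
hold.

The function $v=g$ is a viscosity solution. Indeed, for $|\xi|\ne1$ it solves the
equation without obstacles. Its concave corner lies on the lower barrier, and its
convex corner lies on the upper one.

Let $\psi=sr^{-1/2}-r^{-1}$ and $\Gamma=(\psi^+)^2$ for $r>0$, let $\Gamma=0$ for
$r\le0$, and put
\[
u=v+\Gamma\,(1-\xi^4)^+ .
\]
Then $u$ is continuous, $v\le u\le h'$, $u=g$ at $s=0$, and $u\ne v$. Where
$u=v$, the subsolution property is inherited from $v$. Where $u>v$ we have
$r>10^4$ and $\Gamma\le T^2/r$, so none of the cutoffs is active. There
\[
\tfrac12r^2\partial_\xi^2u+F
=r^2\Gamma\Big[-6\xi^2+4N\xi^4+\frac4N(1-\xi^4)\Big]
\ge\frac{r^2}N\,\Gamma\,(1-\xi^4),
\]
because $6\xi^2\le3N\xi^4+3/N$ and $N\ge4$. On the other hand,
\[
\partial_s\Gamma-\tfrac12r^2\partial_r^2\Gamma
=\frac{2\psi}{\sqrt r}+\frac{7\psi}{4r}-\frac1{4r^2}-\psi^2
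\le\frac{15\psi}{4\sqrt r}-\frac1{4r^2}\le15r\psi^2\le\frac{r^2}N\,\Gamma .
\]
So $u$ is a subsolution.
\end{proof}

\section{Applications}

Let $\varphi(t,x,\nu)$ be bounded and continuous, and let $R(t,x,\nu)$ be
continuous with values in $[0,+\infty]$. Consider
\begin{align*}
F&=\varphi+\sup_{|\theta|\le R}\Big\{\langle\theta,z\rangle
-\tfrac12|\theta|^2\Big\}\\
&=\varphi+\tfrac12|z|^2-\tfrac12\big((|z|-R)^+\big)^2 .
\end{align*}
For $R\equiv+\infty$ this is the coefficient of the risk-sensitive payoff in
\cite[Section 5]{HRZ}. In general it describes model uncertainty with an entropic
penalty, where the Girsanov kernel $\theta$ is restricted to a ball whose radius
depends on the state.

The requirements on $F$ in (H2) and (H3) are satisfied. Condition (H4)(c), and so
also (\ref{kob}), may fail where the restriction disappears. For instance, take
$\varphi=0$ and $R=|x|^{-1/2}$. At $|z|=2R(x)$ we have
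$F(0,z)-F(x,z)=|z|^2/8$, although $|z||x|\to0$ as $x\to0$. Theorems \ref{exist}
and \ref{uniq} nevertheless give the following.

\begin{proposition}
Let $F$ be as above, and assume (H1) and (H2). Suppose that either $n=1$, or the
state equation has the form
\[
dX=b_0(s,X,\alpha)\,ds+\sigma(s,X,\alpha)\big[\vartheta(s,X,\alpha,\beta)\,ds
+dW\big]
\]
with $\vartheta$ bounded. Then $\mathcal{W}$ and $\mathcal{V}$ are deterministic,
and they are the unique bounded viscosity solutions of their Isaacs equations.
\end{proposition}

\begin{proof}
If $n=1$, then $\sigma\sigma^T=|\sigma|^2$, so (H4)(b) holds. In the other case
(H4)(a) holds.
\end{proof}

The first case includes the Ramsey dynamics and game options on one asset with
bounded payoffs, even if both agents control the volatility. The second includes
games between a controller and a stopper in any dimension.

\begin{remark}
Hypothesis (H4) is automatic for $n=1$. By Theorem \ref{fail}, it cannot be
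dropped from the comparison principle for $n\ge3$. Our construction uses three
independent directions at each scale. We do not know whether (H1)--(H3) suffice
when $n=2$.
\end{remark}

\end{document}
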